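\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,url}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\sip}{\widetilde I}
\newcommand{\loc}{\mathrm{loc}}

\begin{document}
\begin{frontmatter}

\title{Lipschitz stability of canonical bases of real $H$-selfadjoint matrices under perturbations preserving the Gohberg--Kaashoek numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In 2022 Dogruer Akgul, Minenkova and Olshevsky showed that the FOCS and real canonical Jordan bases of real $H$-selfadjoint matrices are Lipschitz stable under small perturbations that keep the Jordan structure. We extend this to small perturbations that keep only the Gohberg--Kaashoek numbers, so that eigenvalues may split. The sip matrix is unchanged, and each Jordan block becomes an explicit persymmetric companion block of the same size. Outside this class, one cannot keep all FOCS bases stable while retaining the block diagonal form. We also estimate the Lipschitz constant. In the coordinates of the unperturbed basis it is $O(m\log(2s)+\rho)$, independently of the dimension. Here $m$ is the largest size of a Jordan block, $s$ is the largest number of distinct sizes at one eigenvalue, and $\rho$ is the inverse separation of the eigenvalues, defined through a Sylvester equation. For real canonical bases our constant is optimal for every non-scalar matrix up to a factor $O(\log(2s))$, and the term $m\log(2s)$ is attained, up to an absolute factor, in the worst case.
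\end{abstract}

\end{frontmatter}

\section{Introduction}

\subsection{Real pairs and their canonical bases}

An invertible Hermitian matrix $H$ defines the {\bf indefinite inner product} $[x,y]=y^*Hx$, and $A$ is {\bf $H$-selfadjoint} when $HA=A^*H$. If both matrices are also real, we call $(A,H)$ a {\bf real pair}. The {\bf affiliation relation} $(A,H)\overset{T}{\mapsto}(B,G)$ means that $T^{-1}AT=B$ and $T^*HT=G$. We identify a basis with the matrix of its vectors, and $\|\cdot\|$ is always the spectral norm.

Each real pair is affiliated with a pair $(J,P)$, where $J$ is a Jordan matrix and $P$ is a direct sum of signed sip matrices \cite{GLR}. A basis that achieves this is {\bf flipped orthogonal} (FO). It can be chosen {\bf $\gamma$-conjugate symmetric} ($\gamma$-CS) as well \cite{DMO1,DMO2}, and is then called a $\gamma$-FOCS basis. Its counterpart for the real Jordan form is a {\bf real canonical} (RC) basis. Precise definitions are given in Sections 2 and 5.

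\subsection{What happens when an eigenvalue splits}

Consider the real pairs
\[
A_t=\begin{bmatrix}0&1\\ t&0\end{bmatrix},\qquad H=\begin{bmatrix}0&1\\1&0\end{bmatrix}.
\]
The standard basis is an FO basis for $t=0$. For small $t>0$ the eigenvectors are $(1,\pm\sqrt t)^T$, and the FO bases have norm of order $t^{-1/4}$. So Jordan bases cannot be stable. Yet the standard basis still gives the sip matrix and a companion matrix.

Next let $A_0=J_2(0)\oplus J_1(0)$, where $J_k(\lambda)$ is the upper triangular Jordan block of size $k$, and compare the perturbations
\begin{equation}\label{examples}
\begin{bmatrix}t/2&1\\ t^2/4&t/2\end{bmatrix}\oplus J_1(0)
\qquad\text{and}\qquad J_2(0)\oplus J_1(t).
\end{equation}
Both change the Jordan structure. The degrees of the invariant factors, known as the {\bf Gohberg--Kaashoek (GK) numbers}, are $(2,1)$ for $A_0$ and for the first perturbation, but $(3,0)$ for the second. This leads to two questions.

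{\it Under which perturbations do all canonical bases survive, if Jordan blocks are allowed to become companion blocks? How large is the Lipschitz constant?}

\subsection{Earlier stability results}

Bella, Olshevsky and Prasad \cite{BOP} proved Lipschitz stability of FO bases of complex pairs under perturbations preserving the Jordan structure. Related local results, both real and complex, are due to Rodman \cite{R06}. Our starting point is the following result of Dogruer Akgul, Minenkova and Olshevsky \cite[Sections 4--6]{DMO2}.

\begin{proposition}{\bf (Fixed Jordan structure)}\label{old}
Let $T_0$ be a $\gamma$-FOCS basis of a real pair $(A_0,H_0)$. There is $K>0$ such that every sufficiently close real pair $(A,H)$, with $A$ invertible and of the same Jordan structure as $A_0$, has a $\gamma$-FOCS basis $T$ with
\[
\|T-T_0\|\le K(\|A-A_0\|+\|H-H_0\|).
\]
The same holds for RC bases.
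\end{proposition}

No value is given there for $K$ or for the size of the neighborhood.

The role of the GK numbers in the perturbation theory of invariant subspaces goes back to \cite{GR,O89}. More recently, Minenkova, Nitch-Griffin and Olshevsky \cite{MNO} proved H\"older stability, with exponent $1/n$, of Schur decompositions of $n\times n$ matrices under perturbations preserving these numbers. No indefinite inner product is involved in that work.

Smooth normal forms for arbitrary small perturbations are provided by Arnold's versal deformations \cite{A71}; see Dmytryshyn \cite{D} for complex symmetric pairs. In general these forms couple different Jordan blocks. In Lie theory, the matrices with given GK numbers form a sheet of $\mathfrak{gl}_n$. Smoothness of these sheets is due to Kraft, Luna and Peterson, and Bulois \cite{B} treats symmetric pairs over algebraically closed fields. The idea of intersecting such a set with a transversal slice, which we use below, comes from these theories. What we add is an explicit real block diagonal form with the unchanged sip matrix, a converse, and two-sided estimates of the constant.

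\subsection{Main results and organization}

\subsubsection{A larger class of perturbations}
Theorem~\ref{main} constructs a single Lipschitz map that assigns a basis to each real pair near $(A_0,H_0)$. If $A$ has the GK numbers of $A_0$, this basis brings $(A,H)$ to $(C,P)$. Here $C$ is block diagonal with the block sizes of $J$, and each block is given by an explicit formula in terms of its characteristic polynomial. If the Jordan structure is preserved, $C$ is a Jordan matrix, and we recover Proposition~\ref{old}. If $A_0$ is nonderogatory, all small perturbations are covered.

Theorem~\ref{converse} is a converse. There are two FOCS bases of $(A_0,H_0)$ that cannot both be perturbed slightly into block diagonalizing bases of a nearby $A$, unless $A$ has the GK numbers of $A_0$.

\subsubsection{The Lipschitz constant}
Let $A_0$ be non-scalar. Let $m$ be the largest size of its Jordan blocks, $s$ the largest number of distinct sizes at one eigenvalue, and $\rho$ the inverse separation defined in Section 2.3. Put
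\[
K_0=2(m-1)(\lceil\log_2s\rceil+1)+\rho .
\]
On an explicit neighborhood, our basis satisfies
\begin{equation}\label{plain}
\|T-T_0\|\le 3K_0\|T_0\|^2\|T_0^{-1}\|\,\|A-A_0\|+\|T_0\|^3\|H-H_0\|.
\end{equation}
The number $K_0$ is bounded in terms of $m$ and the smallest distance between distinct eigenvalues, whatever the dimension.

In the coordinates of $T_0$, and for $|\gamma|=1$, Theorem~\ref{sharp} shows that the best constant for the perturbation of $A_0$ always lies between $K_0/(4\lceil\log_2s\rceil+20)$ and $3K_0$. It also shows that the logarithm in $K_0$ cannot be dropped. These lower bounds use only perturbations allowed in Proposition~\ref{old}. We do not claim that the size of our neighborhood is optimal.

\subsubsection{Organization}
Section 2 contains the definitions. In Section 3 we reduce a perturbed matrix by a similarity, ignoring $H$. Section 4 restores the inner product and proves the main theorem. RC bases are treated in Section 5, and sharpness in Section 6.

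\section{Bases, Blocks and Constants}

\subsection{$\gamma$-FOCS bases}

Fix a real pair $(A_0,H_0)$ with $A_0$ not a multiple of $I$, and a number $\gamma\ne0$. Write the Jordan form of $A_0$ as $J=\bigoplus_iJ_{m_i}(\lambda_i)$. Each block $i$ with $\operatorname{Im}\lambda_i>0$ is followed by its conjugate block $i'$, and we put $(i')'=i$. For real $\lambda_i$ we put $i'=i$.

The {\bf sip matrix} $\sip_k$ is the $k\times k$ matrix with ones on the antidiagonal and zeros elsewhere. The matrix $P$ is the direct sum of a block $\pm\sip_{m_i}$ for each real $\lambda_i$ and a block $\sip_{2m_i}$ for each conjugate pair. All $n\times n$ matrices are partitioned according to $J$, and $M_{ij}$ is the $(i,j)$ block of $M$.

\begin{definition}{\bf ($\gamma$-FOCS basis)}
A basis $T$ is $\gamma$-CS if its $i$th block column is real for real $\lambda_i$, and its $i'$th block column is $\gamma$ times the conjugate of the $i$th for $\operatorname{Im}\lambda_i>0$. It is a $\gamma$-FOCS basis of $(A_0,H_0)$ if, moreover, $(A_0,H_0)\overset{T}{\mapsto}(J,P)$.
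\end{definition}

Fix such a basis $T_0$. The $\gamma$-CS property reads $\overline T=TQ$, where the only nonzero blocks of $Q$ are $Q_{ii'}=q_iI$. Here $q_i$ is $1$, $\overline\gamma$ or $\gamma^{-1}$ according as $\operatorname{Im}\lambda_i$ is zero, positive or negative. Define
\[
\tau(M)=Q\overline MQ^{-1},\qquad M^\sharp=PM^*P .
\]
Under $M\mapsto T_0MT_0^{-1}$ these operations become entrywise conjugation and the $H_0$-adjoint. Hence they are commuting involutions that fix $J$. Moreover,
\begin{equation}\label{tau}
\tau(M)=M\iff T_0MT_0^{-1}\text{ is real}\iff \overline{T_0M}=T_0MQ .
\end{equation}
We also have $\|M^\sharp\|=\|M\|$ and $\tau(M)_{ij}=(q_i/q_j)\overline{M_{i'j'}}$.

\subsection{GK numbers and persymmetric companion blocks}

\begin{definition}{\bf (GK numbers)}
The number $n_k(A)$ is the sum, over the distinct eigenvalues of $A$, of the size of the $k$th largest Jordan block at that eigenvalue, a missing block having size $0$. Equivalently, it is the degree of the $k$th invariant factor, counted from the minimal polynomial.
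\end{definition}

Two matrices have the {\bf same Jordan structure} if some bijection between their spectra preserves the lists of block sizes. Such matrices have the same GK numbers.

\begin{definition}{\bf (Persymmetric companion block)}\label{block}
Let $p$ be a monic polynomial of degree $k$, let $\mu$ be the mean of its roots, and write $p(\mu+y)=y^k+a_2y^{k-2}+\dots+a_k$. Define $c=(0,c_2,\dots,c_k)^T$ by
\[
\sqrt{1+a_2t^2+\dots+a_kt^k}=1-c_2t^2-\dots-c_kt^k+O(t^{k+1}),
\]
and put
\[
C(p)=J_k(\mu)+ce_1^T+e_kc^T\sip_k .
\]
\end{definition}

The correspondence $p\leftrightarrow(\mu,c)$ is a bijection. Formula \eqref{L} below, applied to a single block, shows that $p$ is the characteristic polynomial of $C(p)$. For example,
\[
C(x^3+a_2x+a_3)=\begin{bmatrix}0&1&0\\-a_2/2&0&1\\-a_3&-a_2/2&0\end{bmatrix}.
\]
If $\overline p$ denotes the polynomial with conjugated coefficients, the definition gives
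\begin{equation}\label{Cprop}
\sip_kC(p)^T\sip_k=C(p),\qquad C(\overline p)=\overline{C(p)},\qquad C((x-\mu)^k)=J_k(\mu).
\end{equation}

\begin{definition}{\bf (Adapted form)}
A matrix is an adapted form if it equals $\bigoplus_iC(p_i)$, where
\begin{enumerate}
\item $\deg p_i=m_i$ and $p_{i'}=\overline{p_i}$;
\item $p_j$ divides $p_i$ whenever $\lambda_i=\lambda_j$ and $m_j\le m_i$;
\item $p_i$ and $p_j$ are coprime whenever $\lambda_i\neq\lambda_j$.
\end{enumerate}
\end{definition}

By \eqref{Cprop}, every adapted form $C$ satisfies $C^\sharp=C$.

\subsection{The constants}

Let $E_{\loc}$ be obtained from $E$ by deleting the blocks with $\lambda_i\ne\lambda_j$. We call $E$ {\bf local} if $E=E_\loc$, and {\bf mixed} if $E_\loc=0$. Like any passage to a block diagonal part, $E\mapsto E_\loc$ does not increase the norm. There is a unique mixed solution $X=\mathcal M(E)$ of the Sylvester equation
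\[
XJ-JX=E-E_\loc .
\]
The {\bf inverse separation} is $\rho=\max_{\|E\|=1}\|\mathcal M(E)\|$. It is zero when $J$ has only one eigenvalue. With $m$ and $s$ as in Section 1.4, put
\[
\ell=\lceil\log_2s\rceil,\qquad \kappa=2(m-1)(\ell+1),
\]
\[
K_0=\kappa+\rho,\qquad \omega=1+2\kappa,\qquad \delta_0=\frac1{200\,\omega K_0}.
\]
Here $K_0>0$, since $A_0$ is not scalar. The next estimate uses the Fourier method of Bhatia, Davis and McIntosh \cite{BDM}.

\begin{lemma}\label{rho}
Suppose $J$ has at least two distinct eigenvalues, and let $g$ be the smallest distance between them. For an absolute constant $\beta_0$,
\[
\rho\le\sum_{k=0}^{2m-2}2^k(\beta_0/g)^{k+1}.
\]
If two eigenvalues at distance $g$ both have a block of size $m$, then $\rho\ge\binom{2m-2}{m-1}g^{1-2m}$.
\end{lemma}

\begin{proof}
Write $J=\Lambda+N$ with $\Lambda$ diagonal and $N$ nilpotent. Let $\Omega$ divide the $(i,j)$ block by $\lambda_j-\lambda_i$ if $\lambda_i\ne\lambda_j$, and delete it otherwise. The map $\nu(X)=XN-NX$ commutes with $\Omega$, and $\|\nu\|\le2$, $\nu^{2m-1}=0$. Hence
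\begin{equation}\label{neumann}
\mathcal M=\sum_{k=0}^{2m-2}(-\nu)^k\Omega^{k+1}.
\end{equation}

Take a smooth function $\chi$ on $\mathbb C$ that is $0$ for $|z|\le\frac12$ and $1$ for $|z|\ge1$. Then $\chi(z)/z=\sum_{k\ge0}2^{-k}\psi(2^{-k}z)$, where $\psi(z)=(\chi(z)-\chi(z/2))/z$ is smooth and compactly supported. Dilation preserves the $L^1$ norm of the Fourier transform. So $\chi(z)/z=\int e^{\ii\operatorname{Re}(\overline wz)}d\eta(w)$ for a measure $\eta$ of finite total variation $\beta_0$. With the diagonal unitary matrices $U_w=\exp(\ii\operatorname{Re}(\overline w\Lambda)/g)$ we obtain
\[
\Omega(E)=g^{-1}\int U_w^*EU_w\,d\eta(w).
\]
Thus $\|\Omega\|\le\beta_0/g$, which proves the upper bound.

For the lower bound, let the only nonzero block of $E$ be $e_me_1^T$, placed between the two blocks of size $m$. Only $k=2m-2$ in \eqref{neumann} contributes to the $(1,m)$ entry of that block of $\mathcal M(E)$. Its modulus is $\binom{2m-2}{m-1}g^{1-2m}$.
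\end{proof}

\section{Reduction to an Adapted Form}

We use a symmetrized version of Arnold's slice \cite{A71}. Let $\mathcal V$ be the space of local matrices $D$ whose blocks with $\lambda_i=\lambda_j$ have the form
\begin{equation}\label{slice}
D_{ij}=\delta_{ij}d_iI+[m_i\le m_j]\,c_{ij}e_1^T+[m_i\ge m_j]\,e_{m_i}c_{ij}^T\sip_{m_j}.
\end{equation}
Here $d_i\in\mathbb C$, the vector $c_{ij}$ has coordinates $c_{ij}^{(k)}$ for $1\le k\le\min(m_i,m_j)$, and $c_{ii}^{(1)}=0$. A term with a bracket is present only when the condition in the bracket holds.

\begin{lemma}\label{linear}
There are linear maps $\mathcal X$ and $\mathcal D$, commuting with $\tau$, such that for every $E$
\[
E=\mathcal X(E)J-J\mathcal X(E)+\mathcal D(E),\qquad \mathcal D(E)\in\mathcal V,
\]
and $\|\mathcal X(E)\|\le K_0\|E\|$, $\|\mathcal D(E)\|\le\omega\|E\|$.
\end{lemma}

\begin{proof}
Let $N$ be the nilpotent part of $J$, and let $Z=N^T$. Since $N^m=0$, the maps
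\[
\Phi(Y)=\sum_{a=0}^{m-2}N^aYZ^{a+1},\qquad \Psi(Y)=-\sum_{a=0}^{m-2}Z^{a+1}YN^a
\]
satisfy the telescoping identities
\begin{align}
Y-\Phi(Y)N+N\Phi(Y)&=\Big(\sum_{a\ge0}N^aYZ^a\Big)(I-ZN),\label{r1}\\
Y-\Psi(Y)N+N\Psi(Y)&=(I-NZ)\Big(\sum_{a\ge0}Z^aYN^a\Big).\label{r2}
\end{align}
Each block of \eqref{r1} is supported in its first column, and each block of \eqref{r2} in its last row. For a square block $Y_{ij}$ these remainders are $ue_1^T$ and $e_{m_i}u^T\sip_{m_i}$ with the same vector $u$. Its coordinate $u_k$ is the sum of the $(k-1)$st subdiagonal of $Y_{ij}$, so $u_1=\tr Y_{ij}$.

Split $E_\loc=E_<+E_=+E_>$ according as $m_i<m_j$, $m_i=m_j$ or $m_i>m_j$. Put $E_d=\bigoplus_i(\tr E_{ii}/m_i)I$ and $E_0=E_=-E_d$. Define
\[
X_1=\Phi(E_<+\tfrac12E_0)+\Psi(E_>+\tfrac12E_0),
\]
\[
\mathcal X(E)=X_1+\mathcal M(E),\qquad \mathcal D(E)=E_\loc-X_1N+NX_1 .
\]
The matrix $X_1$ is local, so $X_1J-JX_1=X_1N-NX_1$, and the required identity holds. By \eqref{r1} and \eqref{r2}, $\mathcal D(E)\in\mathcal V$.

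We have $\|E_0\|\le2\|E\|$. At each eigenvalue, split the ordered list of distinct sizes in half, then split each half, and so on. This expresses $E_<$ as a sum of $\ell$ matrices, each made up of submatrices of $E$ with pairwise disjoint rows and columns. So $\|E_<\|\le\ell\|E\|$, and likewise for $E_>$. As $\Phi$ and $\Psi$ have norm at most $m-1$, we get $\|X_1\|\le\kappa\|E\|$. Both norm bounds follow.

Finally, $\mathcal X$ and $\mathcal D$ act linearly on each block separately, and the action on block $(i',j')$ is the complex conjugate of the action on block $(i,j)$. Hence they commute with $\tau$.
\end{proof}

\begin{lemma}\label{fixed}
To each $E$ with $\|E\|<\delta_0$ one can assign matrices $S=S(E)$ and $D=D(E)\in\mathcal V$ such that $S(0)=I$, $D(0)=0$ and
\[
S^{-1}(J+E)S=J+D,\qquad \|S-I\|\le\tfrac1{100},\qquad \|D\|\le\tfrac1{100K_0}.
\]
For two such matrices $E$ and $E'$,
\begin{equation}\label{SD}
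\begin{aligned}
\|S(E)-S(E')\|&\le1.1K_0\|E-E'\|,\\
\|D(E)-D(E')\|&\le1.1\,\omega\|E-E'\|.
\end{aligned}
\end{equation}
If $E$ is fixed by $\tau$, then so are $S$ and $D$.
\end{lemma}

\begin{proof}
We look for $S=I+\mathcal X(Y)$ and $D=\mathcal D(Y)$. By Lemma~\ref{linear}, the equation $(J+E)S=S(J+D)$ is equivalent to
\[
Y=\Gamma_E(Y):=E+E\mathcal X(Y)-\mathcal X(Y)\mathcal D(Y).
\]
Recall that $K_0\delta_0\le\omega K_0\delta_0=\frac1{200}$. On the ball $\|Y\|\le2\delta_0$ we therefore have $\|\Gamma_E(Y)\|\le(1+\frac6{200})\delta_0$, and the Lipschitz constant of $\Gamma_E$ is at most $K_0\delta_0+4\omega K_0\delta_0\le\frac1{40}$. So there is a unique fixed point $Y$ in the ball. The bounds on $S-I$ and $D$ follow from $\|Y\|\le2\delta_0$.

Since $\Gamma_E(Y)-\Gamma_{E'}(Y)=(E-E')S$, the fixed points satisfy
\[
\|Y-Y'\|\le1.01\|E-E'\|+\tfrac1{40}\|Y-Y'\|,
\]
which gives \eqref{SD}. If $\tau(E)=E$, then $\tau$ fixes every iterate of $0$, and hence their limit.
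\end{proof}

For a local matrix $B$, let $B_\lambda$ be its principal submatrix formed by the blocks with $\lambda_i=\lambda_j=\lambda$.

\begin{lemma}\label{separate}
Let $D$ and $D'$ be local, with $\rho(\|D\|+\|D'\|)<1$. If $\lambda\ne\mu$ are eigenvalues of $J$, then $(J+D)_\lambda$ and $(J+D')_\mu$ have no common eigenvalue.
\end{lemma}

\begin{proof}
A common eigenvalue would give a mixed matrix $X\ne0$ with $X(J+D)=(J+D')X$. Then $X=\mathcal M(D'X-XD)$, and so $\|X\|<\|X\|$.
\end{proof}

The next lemma shows that preserving the GK numbers removes all coupling between blocks. Its first assertion is a case of the known semicontinuity of these numbers \cite{DT,MP}.

\begin{lemma}\label{decouple}
Let $D\in\mathcal V$ and $B=(J+D)_\lambda$. Number the blocks at $\lambda$ so that $m_1\ge\dots\ge m_r$. Then
\begin{equation}\label{tails}
\sum_{k>l}n_k(B)\le\sum_{l<k\le r}m_k\qquad(l\ge0).
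\end{equation}
If equality holds for all $l$, then $B=C(p_1)\oplus\dots\oplus C(p_r)$ with $p_{k+1}\mid p_k$.
\end{lemma}

\begin{proof}
{\bf Step 1 (Passing to an $r\times r$ polynomial matrix).}
Put $y_i=x-\lambda-d_i$. In $xI-B$, delete the last row of every block row and the first column of every block column. What remains is triangular with $-1$ on the diagonal, hence unimodular. Therefore $xI-B$ is equivalent over $\mathbb C[x]$ to $I\oplus L(x)$, where $L$ is the Schur complement of this submatrix.

To compute $L$, take a vector $z$ whose $j$th block has first coordinate $\xi_j$. Solving all rows of $(xI-B)z=0$ other than the last one in each block, we find
\[
z_{l,a}=y_l^{a-1}\xi_l-\sum_{j:\,m_j\ge m_l}\ \sum_{q<a}c_{lj}^{(q)}y_l^{a-1-q}\xi_j .
\]
After this substitution, the last row of block $i$ becomes $\sum_jL_{ij}\xi_j$. With $d=\min(m_i,m_j)$, this gives
\begin{equation}\label{L}
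\begin{aligned}
L_{ij}={}&\delta_{ij}y_i^{m_i}-\sum_{k=1}^dc_{ij}^{(k)}\Big([m_i\le m_j]\,y_i^{d-k}+[m_i\ge m_j]\,y_j^{d-k}\Big)\\
&+\sum_{l:\,m_l\le d}\ \sum_{k+q\le m_l}c_{il}^{(k)}c_{lj}^{(q)}\,y_l^{m_l-k-q}.
\end{aligned}
\end{equation}
In particular, $L_{ii}$ is monic of degree $m_i$, and $\deg L_{ij}<\min(m_i,m_j)$ for $i\ne j$. For $r=1$, \eqref{L} is the polynomial part of $y_1^{m_1}(1-\sum_kc_{11}^{(k)}y_1^{-k})^2$, as claimed after Definition~\ref{block}.

\medskip
{\bf Step 2 (Making $L$ diagonal).}
Let $f_1,\dots,f_r$ be the invariant factors of $L$, with $f_{k+1}\mid f_k$. Then $n_k(B)=\deg f_k$ for $k\le r$, and $n_k(B)=0$ for $k>r$. The product $f_{l+1}\cdots f_r$ divides every minor of order $r-l$. By the degree bounds, the trailing principal minor of that order is monic of degree $m_{l+1}+\dots+m_r$. This proves \eqref{tails}.

Suppose equality always holds, so that $\deg f_k=m_k$. The polynomial $f_r$ divides every entry of $L$. Hence the off-diagonal entries in the last row and column vanish, and $L_{rr}=f_r$. Thus $L=L_1\oplus f_r$. Since $f_r$ divides all entries of $L_1$, uniqueness of the Smith form shows that $L_1$ has the invariant factors $f_1,\dots,f_{r-1}$. By induction, $L=\diag(f_1,\dots,f_r)$.

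\medskip
{\bf Step 3 (Making $B$ block diagonal).}
Suppose some $c_{ij}^{(k)}$ with $i\ne j$ is nonzero, and choose one with $k$ as small as possible. The first sum in \eqref{L} then has degree exactly $d-k$. Each nonzero product in the second sum contains a coordinate of an off-diagonal block, whose index is at least $k$, and another coordinate, whose index is at least $1$. So the second sum has degree at most $d-k-1$. This gives $L_{ij}\neq0$, a contradiction.

Hence $B$ is block diagonal. By \eqref{slice}, its $i$th block has the shape in Definition~\ref{block}, and its characteristic polynomial is $L_{ii}=f_i$. So this block is $C(f_i)$.
\end{proof}

\begin{proposition}{\bf (Reduction by similarity)}\label{reduce}
Let $\tau(E)=E$ and $\|E\|<\delta_0$. If $J+E$ has the GK numbers of $J$, then $J+D(E)$ is an adapted form. If $J+E$ has the Jordan structure of $J$, then $J+D(E)$ is a Jordan matrix. If $J+E$ is similar to $J$, then $D(E)=0$.
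\end{proposition}

\begin{proof}
Put $B=J+D(E)$. By Lemmas~\ref{fixed} and \ref{separate}, the matrices $B_\lambda$ have disjoint spectra. Hence $n_k(B)=\sum_\lambda n_k(B_\lambda)$, and the same holds for $J$. If $n_k(B)=n_k(J)$ for all $k$, then the sum over $\lambda$ of the inequalities \eqref{tails} is an equality. So each of them is an equality, and Lemma~\ref{decouple} applies at every $\lambda$. The relation $p_{i'}=\overline{p_i}$ follows from $\tau(B)=B$. Thus $B$ is an adapted form.

If the Jordan structure is preserved, $B$ has as many distinct eigenvalues as $J$. Each $B_\lambda$ then has exactly one eigenvalue $\mu_\lambda$, and by \eqref{Cprop} its blocks are Jordan blocks. If $B$ is similar to $J$, then $\mu_\lambda$ is an eigenvalue of $J$. Lemma~\ref{separate} with $D'=0$ forces $\mu_\lambda=\lambda$.
\end{proof}

\section{Stability of $\gamma$-FOCS Bases}

Let $\mathcal U$ be the set of real pairs $(A,H)$ such that
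\[
\|T_0^{-1}(A-A_0)T_0\|<\delta_0,\qquad \|T_0^*(H-H_0)T_0\|<\tfrac1{10}.
\]

\begin{theorem}{\bf (Lipschitz stability under fixed GK numbers)}\label{main}
Let $T_0$ be a $\gamma$-FOCS basis of a real pair $(A_0,H_0)$ with $A_0$ non-scalar. There is a map $(A,H)\mapsto T=T(A,H)$ on $\mathcal U$, with $T(A_0,H_0)=T_0$, that has the following properties.
\begin{enumerate}
\item[(a)] $T$ is a $\gamma$-CS basis, and $T^*HT=P$.
\item[(b)] For any two pairs in $\mathcal U$, with $T'=T(A',H')$,
\[
\|T_0^{-1}(T-T')\|\le3K_0\|T_0^{-1}(A-A')T_0\|+\|T_0^*(H-H')T_0\| .
\]
In particular, \eqref{plain} holds.
\item[(c)] If $A$ has the GK numbers of $A_0$, then $(A,H)\overset{T}{\mapsto}(C,P)$, where $C$ is an adapted form and $\|C-J\|\le2\omega\|T_0^{-1}(A-A_0)T_0\|$.
\item[(d)] If $A$ has the Jordan structure of $A_0$, then $C$ is a Jordan matrix, so $T$ is a $\gamma$-FOCS basis of $(A,H)$. If $A$ is similar to $A_0$, then $C=J$.
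\end{enumerate}
\end{theorem}

{\bf Outline.} Section 3 provides a similarity that need not respect the inner product. We correct it by an inverse square root, as in the classical proof that similar complex symmetric matrices are orthogonally similar.

\begin{proof}
{\bf Step 1 (Constructing $T$).}
Put
\[
E=T_0^{-1}(A-A_0)T_0,\qquad F=PT_0^*(H-H_0)T_0=T_0^{-1}H_0^{-1}(H-H_0)T_0 .
\]
Both are fixed by $\tau$, by \eqref{tau}. Also $G:=T_0^*HT_0=P(I+F)$. With $S=S(E)$ from Lemma~\ref{fixed}, define
\[
W=PS^*GS=S^\sharp(I+F)S .
\]
Then $W^\sharp=W$, $\tau(W)=W$ and $\|W-I\|\le1.01^2\cdot1.1-1<\frac18$. Let $V=W^{-1/2}$ be given by the binomial series in $W-I$, and put
\[
T=T_0SV .
\]
The series has real coefficients, so $V^\sharp=V$ and $\tau(V)=V$. By \eqref{tau}, $T$ is $\gamma$-CS. Furthermore, $T^*HT=V^*PWV=PVWV=P$. This proves (a). For the pair $(A_0,H_0)$ we have $S=V=I$.

\medskip
{\bf Step 2 (The Lipschitz bound).}
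Primes refer to the second pair. Majorizing the binomial series gives $\|V\|,\|V^{-1}\|\le1.07$ and
\[
\|V-V'\|\le\tfrac12\big(\tfrac78\big)^{-3/2}\|W-W'\|\le0.62\|W-W'\| .
\]
From the definition of $W$ we have $\|W-W'\|\le2.23\|S-S'\|+1.03\|F-F'\|$. Therefore
\begin{align*}
\|SV-S'V'\|&\le1.07\|S-S'\|+1.01\|V-V'\|\\
&\le2.5\|S-S'\|+\|F-F'\| .
\end{align*}
Together with \eqref{SD}, this proves (b).

\medskip
{\bf Step 3 (The form of $T^{-1}AT$).}
Let $B=J+D(E)=S^{-1}(J+E)S$. Since $A$ is $H$-selfadjoint, $G(J+E)=(J+E)^*G$. Hence
\begin{equation}\label{WB}
WB=B^\sharp W,\qquad T^{-1}AT=V^{-1}BV .
\end{equation}
If $A$ has the GK numbers of $A_0$, then $B$ is an adapted form by Proposition~\ref{reduce}, so $B^\sharp=B$. Then $W$, and with it $V$, commutes with $B$. Thus $T^{-1}AT=B$. Parts (c) and (d) now follow from \eqref{SD} and Proposition~\ref{reduce}.
\end{proof}

The same basis remains useful when the GK numbers are preserved only approximately.

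\begin{theorem}{\bf (Approximately preserved GK numbers)}
Let $(A,H)\in\mathcal U$ and $T=T(A,H)$. Let $A'$ be a real matrix with the GK numbers of $A_0$ and with $\|T_0^{-1}(A'-A_0)T_0\|<\delta_0$. No selfadjointness is required of $A'$. Then $A'$ is similar to an adapted form $C'$ such that
\[
\|T^{-1}AT-C'\|\le3\omega\|T_0^{-1}(A-A')T_0\| .
\]
\end{theorem}

\begin{proof}
Let $E'=T_0^{-1}(A'-A_0)T_0$. By Proposition~\ref{reduce}, $C'=J+D(E')$ is an adapted form. Put $\Delta=D(E)-D(E')$, so that $B=C'+\Delta$. By \eqref{WB}, $WC'-C'W=\Delta^\sharp W-W\Delta$, which has norm at most $2.25\|\Delta\|$. Taking commutators term by term in the binomial series gives $\|VC'-C'V\|\le0.62\cdot2.25\|\Delta\|$. Hence
\[
T^{-1}AT-C'=V^{-1}(\Delta V+C'V-VC')
\]
has norm at most $2.7\|\Delta\|$. It remains to apply \eqref{SD}.
\end{proof}

\section{Stability of Real Canonical Bases}

Let $C$ be an adapted form. Its {\bf real version} $C_R$ keeps the blocks with real $\lambda_i$ and replaces each conjugate pair $C(p)\oplus\overline{C(p)}$ by
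\[
\operatorname{Re}C(p)\otimes I_2+\operatorname{Im}C(p)\otimes\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
\]
In particular, $J_R$ is the real Jordan form of $A_0$. A real matrix $R_0$ with $(A_0,H_0)\overset{R_0}{\mapsto}(J_R,P)$ is an {\bf RC basis}.

\begin{theorem}{\bf (Stability of RC bases under fixed GK numbers)}
Let $R_0$ be an RC basis of a real pair $(A_0,H_0)$ with $A_0$ non-scalar. To every real pair $(A,H)$ with
\[
\|R_0^{-1}(A-A_0)R_0\|<\delta_0,\qquad\|R_0^T(H-H_0)R_0\|<\tfrac1{10}
\]
one can assign a real matrix $R$, equal to $R_0$ for $(A_0,H_0)$, such that $R^THR=P$ and, for any two such pairs,
\[
\|R_0^{-1}(R-R')\|\le3K_0\|R_0^{-1}(A-A')R_0\|+\|R_0^T(H-H')R_0\| .
\]
If $A$ has the GK numbers of $A_0$, then $R^{-1}AR$ is the real version of an adapted form. If $A$ has the Jordan structure of $A_0$, then $R$ is an RC basis of $(A,H)$.
\end{theorem}

\begin{proof}
We use the fixed change of basis from \cite[Section 5]{DMO2}. The matrix $u=\frac1{\sqrt2}\left[\begin{smallmatrix}1&-\ii\\-\ii&1\end{smallmatrix}\right]$ is unitary, and for real $a,b$
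\[
u^*\sip_2u=\sip_2,\qquad u^{-1}\diag(a+\ii b,a-\ii b)\,u=\begin{bmatrix}a&b\\-b&a\end{bmatrix}.
\]
Moreover, a two-column matrix $[v\mid w]u$ is real exactly when $w=\ii\overline v$.

Let $\Sigma$ be the unitary matrix whose right action interleaves the columns of each pair of conjugate blocks and then applies $u$ to each resulting pair of columns. It leaves the other columns unchanged. Then $\Sigma^*P\Sigma=P$ and $\Sigma^{-1}C\Sigma=C_R$ for every adapted form $C$. Also, a basis $T$ is $\ii$-CS exactly when $T\Sigma$ is real.

So $T_0=R_0\Sigma^{-1}$ is an $\ii$-FOCS basis. Apply Theorem~\ref{main} and put $R=T\Sigma$. Since $\Sigma$ is unitary, none of the norms change.
\end{proof}

\section{Sharpness}

\subsection{The class of perturbations}

Both matrices in \eqref{examples} are block diagonal in the standard basis. So one particular basis may survive a change of the GK numbers. We now show that two suitably chosen bases cannot.

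\begin{theorem}{\bf (Necessity of the GK condition)}\label{converse}
There are a $\gamma$-FOCS basis $T_1$ of $(A_0,H_0)$ and a number $\varepsilon>0$ with the following property. Let $\|A-A_0\|<\varepsilon$. Suppose that for $k=0,1$ there is a basis $\widehat T_k$ with $\|\widehat T_k-T_k\|<\varepsilon$ such that $\widehat T_k^{-1}A\widehat T_k$ is block diagonal with the block sizes of $J$. Then $A$ has the GK numbers of $A_0$.
\end{theorem}

\begin{proof}
At each eigenvalue choose a total order $\prec$ of the blocks such that $i\prec j$ implies $m_i\ge m_j$ and $i'\prec j'$. Let $X^+$ have the $m_i\times m_j$ block $\left[\begin{smallmatrix}I\\0\end{smallmatrix}\right]$ in position $(i,j)$ for $i\prec j$, and zero blocks elsewhere. This matrix commutes with $J$ and is fixed by $\tau$. The same holds for $X=X^+-(X^+)^\sharp$. In addition, $X^\sharp=-X$, and $X_{ij}=X^+_{ij}$ for $i\prec j$.

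Fix a small real $t\ne0$ and put $Y=e^{tX}$. Then $T_1=T_0Y$ is a $\gamma$-FOCS basis. Since $Y_{ii}=I+O(t)$ and $Y_{ij}=tX^+_{ij}+O(t^2)$ for $i\prec j$, the blocks $Y_{ij}$ with $i\preceq j$ are injective.

Write $\widehat T_k^{-1}A\widehat T_k=\bigoplus_iB_i^{(k)}$, and let $p_i^{(k)}$ be the characteristic polynomial of $B_i^{(k)}$. If $\varepsilon$ is small, each $B_i^{(k)}$ is close to $J_{m_i}(\lambda_i)$. So it is nonderogatory, and $p_i^{(0)},p_j^{(0)}$ are coprime for $\lambda_i\ne\lambda_j$.

The matrix $\widehat Y=\widehat T_0^{-1}\widehat T_1$ is close to $Y$, so $\widehat Y_{ij}$ is injective for $i\preceq j$. From $B_i^{(0)}\widehat Y_{ij}=\widehat Y_{ij}B_j^{(1)}$ we get $p_j^{(1)}\mid p_i^{(0)}$. The case $i=j$ gives $p_j^{(1)}=p_j^{(0)}$. Thus the polynomials $p_i^{(0)}$ belonging to one eigenvalue of $A_0$ form a divisibility chain. The $k$th invariant factor of $A$ is the product of the $k$th members of these chains, and its degree is $n_k(A_0)$.
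\end{proof}

Together with Theorem~\ref{main}, this answers the first question of Section 1.2. Let real pairs $(A_\nu,H_\nu)$ converge to $(A_0,H_0)$. Every $\gamma$-FOCS basis of $(A_0,H_0)$ is a limit of bases making $A_\nu$ block diagonal, with the block sizes of $J$, if and only if $A_\nu$ eventually has the GK numbers of $A_0$.

\subsection{The Lipschitz constant}

Let $K_*$ be the infimum of the numbers $K$ with the following property. Every real $H_0$-selfadjoint matrix $A$ that is similar and sufficiently close to $A_0$ admits a basis $T$ with
\[
T^{-1}AT=J,\qquad \|T_0^{-1}T-I\|\le K\|T_0^{-1}(A-A_0)T_0\| .
\]
We require neither the FO nor the CS property of $T$. Lower bounds for $K_*$ therefore apply to FOCS bases and, through $\Sigma$, to RC bases.

\begin{theorem}{\bf (Order of the best constant)}\label{sharp}
\begin{enumerate}
\item[(a)] For every real pair with $A_0$ non-scalar and every $\gamma$-FOCS basis $T_0$ with $|\gamma|=1$,
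\[
\frac{K_0}{4\ell+20}\le K_*\le3K_0 .
\]
\item[(b)] There is an absolute constant $\beta_1>0$ with the following property. For all $m\ge2$ and $1\le s\le m$ there is a real pair with $T_0=I$, a single eigenvalue, largest block size $m$ and at most $s$ distinct sizes, for which $K_*\ge\beta_1m\log(2s)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bound is part of Theorem~\ref{main}. Let $\mathcal Z$ be the space of matrices commuting with $J$. All its elements are local.

\medskip
{\bf Step 1 (A first order test).}
We claim that
\begin{equation}\label{test}
\dist(X,\mathcal Z)\le K_*\|XJ-JX\|\quad\text{if }\tau(X)=X\text{ and }X^\sharp=-X .
\end{equation}
For real $t>0$, the matrix $A_t=T_0e^{tX}Je^{-tX}T_0^{-1}$ is real, $H_0$-selfadjoint and similar to $A_0$. Every basis that brings it to $J$ has the form $T_0e^{tX}Y_t$ with $Y_t\in\mathcal Z$. For $K>K_*$ and small $t$, one of these bases satisfies
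\[
\|e^{tX}Y_t-I\|\le Kt\|XJ-JX\|+O(t^2).
\]
Hence $Y_t=I+O(t)$, and $e^{tX}Y_t-I=tX+(Y_t-I)+O(t^2)$. Dividing by $t$ and letting $t\to0$ proves \eqref{test}.

\medskip
{\bf Step 2 (The bound $K_*\ge(m-1)/2$).}
Assume $m\ge2$, and let $X=\bigoplus_i\diag\big(k-\frac{m_i+1}2\big)_{k=1}^{m_i}$. Then \eqref{test} applies, and $\|XJ-JX\|=1$. Each diagonal block of a matrix in $\mathcal Z$ has constant diagonal. So $\dist(X,\mathcal Z)\ge(m-1)/2$.

\medskip
{\bf Step 3 (The bound $K_*\ge\rho/16$).}
First let $E$ be mixed, with $\tau(E)=E=E^\sharp$. By uniqueness of the mixed solution, $X=\mathcal M(E)$ satisfies $\tau(X)=X$ and $X^\sharp=-X$. For $Y\in\mathcal Z$ we have $X=(X+Y)-(X+Y)_\loc$. So \eqref{test} gives
\begin{equation}\label{structured}
\|\mathcal M(E)\|\le2K_*\|E\| .
\end{equation}

Now let $E$ be arbitrary. Since $|\gamma|=1$, the map $\tau$ is isometric. Hence $M^\flat=\tau(M^\sharp)$ is a complex linear isometric involution, which takes the $(i,j)$ block to position $(j,i)$. For a subset of the spectrum of $J$, let $\Pi$ be the corresponding coordinate projection. Put
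\[
E_\Pi=\Pi E(I-\Pi),\qquad E'=E_\Pi+E_\Pi^\flat .
\]
The two summands occupy opposite corners, so $\|E'\|\le\|E\|$. The matrices
\[
E_1=\frac{E'+\tau(E')}2,\qquad E_2=\frac{E'-\tau(E')}{2\ii}
\]
are mixed and have norm at most $\|E\|$. They are fixed by $\tau$ and $\flat$, hence also by $\sharp$. By \eqref{structured},
\[
\|\mathcal M(E_\Pi)\|=\|\Pi\,\mathcal M(E_1+\ii E_2)(I-\Pi)\|\le4K_*\|E\| .
\]
The average of $E_\Pi$ over all subsets is $\frac14(E-E_\loc)$. Therefore $\rho\le16K_*$. With Step 2 we obtain $K_0\le4(\ell+1)K_*+16K_*$, which proves (a).

\medskip
{\bf Step 4 (The logarithm).}
For $s<100$, part (b) follows from Step 2 with a single block. Let $s\ge100$, and put $r=\min(s,\lfloor m/4\rfloor+1)$. Take $(A_0,H_0)=(J,P)$, where $J$ has the eigenvalue $1$ and $r$ blocks of sizes $m_i=m-2(i-1)$, and all signs in $P$ are positive. With $h=m_r-1$ we have $r\ge s/4$ and $h\ge m/4$.

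Assign the level $t=2k-m_i-1$ to the $k$th vector of block $i$. The span $\mathcal L_t$ of the vectors of level $t$ is identified with $\mathbb C^{r_t}$, where $r_t=\#\{i:m_i>|t|\}$. The matrix $P$ maps $\mathcal L_t$ identically onto $\mathcal L_{-t}$. The matrix $N=J-I$ maps $\mathcal L_t$ to $\mathcal L_{t-2}$. This map is the inclusion of the leading coordinates for $t>h$, the identity of $\mathbb C^r$ for $-h<t\le h$, and the projection onto the leading coordinates for $t\le-h$.

We use a variant of the classical example for triangular truncation \cite{KP}. Let $U$ be the strictly upper triangular $r\times r$ matrix with
\[
U_{jk}=\frac{\sin(\pi(k-j)/2)}{k-j}\qquad(k>j).
\]
The Toeplitz matrix $U+U^T$ has the symbol $\frac\pi2\operatorname{sign}\cos\theta$, so $\|U+U^T\|\le\pi/2$. On the other hand, the unit vector $v=r^{-1/2}(\ii^{\,j})_{j=1}^r$ gives
\[
\|U\|\ge|v^*Uv|=\sum_{d<r,\ d\text{ odd}}\Big(\frac1d-\frac1r\Big)\ge\frac{\ln r-1}2 .
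\]

Let $X$ act on each $\mathcal L_t$ by a matrix $X_t$ defined as follows. For $t\ge h$ it is the leading $r_t\times r_t$ submatrix of $U$, and for $t\le-h$ that of $-U^T$. In between,
\[
X_t=\frac{(h+t)U-(h-t)U^T}{2h}\qquad(|t|\le h).
\]
Then $X$ is real and $X_{-t}=-X_t^T$, that is, $X^\sharp=-X$. By triangularity, $XN-NX$ vanishes on $\mathcal L_t$ for $t>h$ and for $t\le-h$. On the other levels it acts as $-(U+U^T)/h$. Hence $\|XJ-JX\|\le\pi/(2h)$.

Let $Y\in\mathcal Z$, and let $Y_t$ be its compression to $\mathcal L_t$. Then $Y_{t-2}N=NY_t$ on $\mathcal L_t$, so $Y_h=Y_{-h}$. The matrix $Y_h$ preserves the image of each map $N^a:\mathcal L_{h+2a}\to\mathcal L_h$, and hence is upper triangular. The matrix $Y_{-h}$ preserves the kernel of each map $N^a:\mathcal L_{-h}\to\mathcal L_{-h-2a}$, and hence is lower triangular. So $Y_h$ is diagonal, and
\[
\|X+Y\|\ge\|U+Y_h\|\ge\tfrac12\|U\| .
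\]
By \eqref{test},
\[
K_*\ge\frac{h(\ln r-1)}{2\pi}\ge\frac{m(\ln(s/4)-1)}{8\pi},
\]
which proves (b).
\end{proof}

\end{document}
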